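# Matching the Optimal Kirchhoff Index by Adding $O(k)$ Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kirchhoff index $\mathcal K_G$ of a connected graph $G$ is the total effective resistance between its pairs of vertices. We consider the NP-hard problem of adding $k$ edges to make it as small as possible. Yalamanchili and Bhaskara (2026) obtained an $O(k)$-approximation with $2k$ edges, and a $(4+\delta)$-approximation with $O(k\log(k/\delta))$ possibly parallel edges. They asked whether the ratio can be brought down to $1+\delta$. We show that a constant factor increase in the budget removes the loss in the objective entirely. A deterministic local search adds at most $45k$ edges, keeps the graph simple, and reaches a Kirchhoff index *no larger than the optimum for $k$ edges*. If parallel edges are allowed, $20k$ edges suffice, even when the input graph is weighted. We also prove that a constant factor increase is necessary: for some $\epsilon>0$, it is NP-hard to achieve ratio $1+\epsilon$ with $(1+\epsilon)k$ edges.

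## 1 INTRODUCTION

A network is well connected when its vertices are joined by many short routes. Effective resistance accounts for both the number and the length of these routes, and it also governs the commute times of random walks [Doyle and Snell, 1984]. Summing it over all pairs of vertices gives the Kirchhoff index. We study the resulting design question: given a connected, unweighted graph $G$ on $n$ vertices and a budget $k$, choose $k$ missing edges whose addition minimizes the index.

Minimization of the index goes back to [Ghosh et al., 2008], and [Kooij and Achterberg, 2023] proved the augmentation problem NP-hard. The usual heuristic is greedy edge addition [Predari et al., 2023, Zhou et al., 2025]. However, the decrease in the objective is not submodular [Achterberg and Kooij, 2026], and greedy has an unbounded approximation ratio for every $k\ge2$ [Balic, 2026].

The work closest to ours is that of [Yalamanchili and Bhaskara, 2026a]. Using $k$-median clustering, they achieve ratio $O(k)$ with $2k$ edges. Combining this with a supermodularity theorem of [Shan et al., 2018], they achieve ratio $4+\delta$ with $O(k\log(k/\delta))$ edges, and they leave ratio $1+\delta$ open. They also show that the natural convex relaxation has a polynomial integrality gap, even with a constant factor more edges. Their follow-up [Yalamanchili and Bhaskara, 2026b] uses column subset selection to reach $2(1+1/\epsilon)$ times the optimum, plus $n(n-1)$, with $2(1+\epsilon)k$ edges. All these analyses replace the index by the total resistance from one vertex, a step that by itself costs a factor of two.

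**Related work.** Our problem is an augmentation form of A-optimal design. For A-optimal design, local search gives ratio $1+\epsilon$ once the budget is of order $n/\epsilon$ [Madan et al., 2019, Lau and Zhou, 2022], whereas our budget may be far below $n$. In sparse convex optimization, algorithms that both insert and delete variables can match the best $k$-sparse solution to any accuracy. The sparsity they need exceeds $k$ by a factor that depends on a condition number [Shalev-Shwartz et al., 2010, Zhang, 2011, Axiotis and Sviridenko, 2020]. Our guarantee has a similar form, but the factor is an absolute constant. No such guarantee is possible for metric $k$-median unless P = NP, since it would approximate set cover within a constant [Dinur and Steurer, 2014].

We borrow several ideas. Attaching the new edges to one center follows [Meyerson and Tagiku, 2009, Yalamanchili and Bhaskara, 2026a]. Replacing a budget by a price, and searching with insertions and deletions, are standard in facility location [Jain and Vazirani, 2001, Arya et al., 2004]. Bounding the conductances of a Schur complement through Foster's theorem is also a known device (see, e.g., [Schild, 2018]).

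### 1.1 Our Results and Techniques

Our main result answers the open question with $\delta=0$.

**Theorem 1.** *Let $G$ be a connected, unweighted, simple graph, and let $\mathcal K_{G^*}$ be the least Kirchhoff index attainable by adding at most $k$ missing edges. A deterministic polynomial-time algorithm finds a set $F$ of at most $45k$ missing edges such that*
$$\mathcal K_{G\cup F}\le \mathcal K_{G^*}.$$
*It uses $O(n^3+kn^2\log n)$ arithmetic operations.*

| Result | Edges added | Bound on the index | Stays simple |
|---|---|---|---|
| [Yalamanchili and Bhaskara, 2026a], Thm. 1 | $2k$ | $O(k)\,\mathcal K_{G^*}$ | yes |
| [Yalamanchili and Bhaskara, 2026a], Thm. 2 | $O(k\log(k/\delta))$ | $(4+\delta)\,\mathcal K_{G^*}$ | no |
| [Yalamanchili and Bhaskara, 2026b], Thm. 5.1 | $2(1+\epsilon)k$ | $2(1+1/\epsilon)\,\mathcal K_{G^*}+n(n-1)$ | yes |
| Theorem 1 | $45k$ | $\mathcal K_{G^*}$ | yes |

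Theorem 1 improves the second row in all three respects. The first and third rows also apply to budgets near $2k$, about which our theorem says nothing.

With parallel edges the constant is smaller, and the input may be weighted. In this version the optimum may use parallel edges too.

**Theorem 2.** *Let $G$ be a connected graph with positive rational conductances, and let $s$ be any vertex. In deterministic time polynomial in $k$ and the input size, one can find a multiset $F$ of at most $20k$ unit edges, all incident to $s$, such that $\mathcal K_{G+F}\le\mathcal K_{G+F^*}$ for every multiset $F^*$ of at most $k$ unit edges.*

The algorithm charges a price $\lambda$ per edge and performs local search on the index itself. The heart of the analysis (Lemma 7) shows that a locally optimal star $F$ satisfies
$$\frac{\mathcal K_{G+F}-\mathcal K_{G+F^*}}{n}\le\frac\lambda2\big(O(k)-|F|\big).$$
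A sufficiently large local optimum is therefore at least as good as $F^*$, and we lower the price until this happens.

To prove the inequality, we perturb the electrical potentials of $G+F$ to obtain a lower bound on the index of $G+F^*$. By Foster's theorem, accommodating the edges of $F^*$ costs $O(k\lambda)$. Removing the edges of $F$ earns $\lambda/2$ apiece, apart from their interference with $F^*$. This interference is the trace of a substochastic matrix of rank at most $2k$, so it cancels the earnings of at most $2k$ edges.

Finally, the constant in Theorem 1 cannot be made arbitrarily close to one.

**Theorem 3.** *There is a constant $\epsilon>0$ such that, unless P = NP, no polynomial-time algorithm finds, for all $G$ and $k$ as in Theorem 1, a set $F$ of at most $(1+\epsilon)k$ missing edges with $\mathcal K_{G\cup F}\le(1+\epsilon)\mathcal K_{G^*}$.*

## 2 PRELIMINARIES

We assume $n\ge2$ and $k\ge1$. A *network* $H$ is a connected multigraph with positive conductances, and $c_{uv}$ is the total conductance between $u$ and $v$. We write $\mathcal L_H$ for its Laplacian and $R_H$ for effective resistance. Recall that $R_H$ is a metric and does not increase when edges are added. It is convenient to work with
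$$T(H):=\mathcal K_H/n=\mathrm{Tr}(\mathcal L_H^\dagger).$$

Fix a *center* $s\in V$. The *embedding* of $H$ is $x_v:=\mathcal L_H^\dagger(e_v-e_s)$, so that $x_s=0$. By the Sherman–Morrison formula, adding an edge $uv$ of conductance $c$ lowers $T$ by
$$\frac{\|x_u-x_v\|^2}{1/c+R_H(u,v)},\tag{1}$$
and deleting a unit edge $uv$ that is not a bridge raises $T$ by
$$\frac{\|x_u-x_v\|^2}{1-R_H(u,v)}.\tag{2}$$
Since $R_H(u,v)=\langle e_u-e_v,x_u-x_v\rangle$, Cauchy–Schwarz gives
$$\|x_u-x_v\|^2\ge R_H(u,v)^2/2.\tag{3}$$
With $\Pi=I-\frac1n\mathbf 1\mathbf 1^\top$, every vertex $v$ satisfies
$$\sum_u c_{uv}(x_v-x_u)=\mathcal L_H^\dagger\mathcal L_He_v=\Pi e_v.\tag{4}$$

**Dirichlet's Principle.** The *energy* of a vector-valued function $y$ on $V$ is $\mathcal E_H(y)=\sum_{\{u,v\}}c_{uv}\|y_u-y_v\|^2$. We use the following form of the classical variational principle, proved in Appendix A.1.

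**Lemma 4.** *Let $H,H'$ be networks on $V$, and let $x$ be the embedding of $H$. For every $y:V\to\mathbb R^n$,*
$$T(H)-T(H')\le\mathcal E_H(x-y)+\mathcal E_{H'}(y)-\mathcal E_H(y).$$

**Kron Reduction.** The next lemma combines standard properties of Schur complements with Foster's theorem.

**Lemma 5** ([Dörfler and Bullo, 2013, Foster, 1949])**.** *Let $U$ be a nonempty set of vertices, called terminals, in a network $\mathcal N$. There are unique weights $w_{tt'}\ge0$ on pairs of terminals such that, for every vector-valued $\xi$ on $U$, the least energy of an extension of $\xi$ to $\mathcal N$ is $\sum_{\{t,t'\}}w_{tt'}\|\xi_t-\xi_{t'}\|^2$. These weights form a connected graph on $U$, and*
$$\sum_{\{t,t'\}}w_{tt'}R_{\mathcal N}(t,t')=|U|-1.$$

**Green's Matrices.** For a nonempty $Z\subseteq V$, delete the rows and columns of $\mathcal L_H$ indexed by $Z$, invert, and pad with zeros. The result $\Gamma$ is the *Green's matrix of $H$ grounded at $Z$*. It is symmetric and entrywise nonnegative. Its column $v$ lists the potentials when a unit current enters at $v$ and $Z$ is held at zero. For $Z=\{s\}$ we have $\Gamma(v,v)=R_H(v,s)$.

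## 3 AUGMENTATION USING LOCAL SEARCH

This section develops the search procedure and its analysis, and proves Theorem 2.

**Algorithm Outline.** We maintain a multiset $F$ of unit edges added to a base network $G_0$. A *move* either deletes one edge of $F$ or inserts one or two edges, as permitted by an *insertion rule*. Given a threshold $\rho>0$, we always write
$$\lambda=\tfrac{32}{33}\rho .$$
An insertion of $j$ edges is *$\rho$-improving* if it lowers $T$ by more than $j\rho$. A deletion is $\rho$-improving if it raises $T$ by less than $\lambda$. We call $F$ *$\rho$-stable* if no move is $\rho$-improving. Whenever $F$ is stable, we halve the threshold and record a lower bound $B$ on the optimum.

**Algorithm 1** Local Search with a Falling Price

```
Input: network G0, insertion rule, integer b ≥ 1, threshold ρ_min > 0
F ← ∅,  B ← −∞
ρ ← least number 2^j · ρ_min (integer j ≥ 0) that is at least T(G0)
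while T(G0 + F) > B do
    if some move is ρ-improving then apply it
    else if |F| ≥ b then return (F, done)
    else if ρ = ρ_min then return (F, stalled)
    else
        ρ ← ρ/2                      (this also halves λ)
        B ← T(G0 + F) − λ(b − |F|)
end while
return (F, done)
```

**Lemma 6.** *Let $\tau$ be a number such that, for all $\rho\ge\rho_{\min}$, every $\rho$-stable $F$ satisfies*
$$T(G_0+F)-\tau\le\frac\lambda2\max\{0,\,b-|F|\}.\tag{5}$$
*Then Algorithm 1 makes $O(b)$ moves for each value of $\rho$. It always has $|F|\le b+1$, and $|F|\le b$ if edges are inserted singly. If it returns "done", then $T(G_0+F)\le\tau$. If it returns "stalled", then $F$ is $\rho_{\min}$-stable and $|F|<b$.*

*Proof.* By (5), every value assigned to $B$ is at most $\tau$, and a stable $F$ with $|F|\ge b$ has $T(G_0+F)\le\tau$. This proves the claim about "done". The claim about "stalled" is immediate.

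The empty set is stable for the first value of $\rho$, so no move is made while $B=-\infty$. For each later value, consider
$$\Psi=T(G_0+F)-B+\lambda|F|.$$
It starts at $\lambda b$. Deletions decrease it, and each insertion decreases it by more than $\rho-\lambda=\lambda/32$. Just before any move, the loop condition gives $\lambda|F|<\Psi\le\lambda b$. So $|F|\le b-1$ at that moment, which gives the size bounds. Also $\Psi>0$ at that moment, so this value of $\rho$ sees at most $32b$ insertions, and hence at most $65b$ deletions. □

It remains to establish (5). The next lemma is the main step. For a multiset $F^*$ of edges, let $A$ be its set of *edge ends*, two for each edge. Let $v_a$ be the vertex at the end $a$, and abbreviate $x_a=x_{v_a}$. In this section the set $Z$ below is just $\{s\}$. Larger sets are needed in Section 4.

**Lemma 7** (Comparison with an Arbitrary Augmentation)**.** *Let $G$ be a network, let $F$ be a multiset of unit edges incident to $s$, and let $x$ be the embedding of $H=G+F$. Let $F^*$ be a multiset of at most $k$ unit edges, with set of ends $A$. Let $Z$ consist of $s$ and some of the vertices $v_a$, and let $R^\circ$ be effective resistance in $H$ with $Z$ contracted. Put $A_0=\{a:v_a\in Z\}$ and $A_1=A\setminus A_0$. Suppose that $\lambda,\mu\ge0$ satisfy:*

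1. *deleting any one edge of $F$ from $H$ raises $T$ by at least $\lambda$;*
2. *$\|x_a-x_{a'}\|^2\le\mu\,(1+R^\circ(v_a,v_{a'}))$ for all $a,a'\in A_1$;*
3. *$2\|x_a\|^2\le\mu\,(\frac12+R^\circ(v_a,s))$ for all $a\in A_1$;*
4. *$2\|x_a\|^2\le\mu$ for all $a\in A_0$.*

*Then*
$$T(H)-T(G+F^*)\le2k\mu-\frac\lambda2\,(|F|-2k).$$

*Proof.* Write the edges of $F$ as $sv_i$ for $1\le i\le|F|$. For functions on $V$, the subscripts $i$ and $a$ denote values at $v_i$ and $v_a$.

*Step 1: perturbing the potentials.* Let $\delta:V\to\mathbb R^n$ vanish on $Z$, and apply Lemma 4 with $H'=G+F^*$ and $y=x-\delta$. We have $y_s=0$. For $uv\in F^*$ we use $\|y_u-y_v\|^2\le2\|y_u\|^2+2\|y_v\|^2$. This gives
$$T(H)-T(G+F^*)\le\mathcal E_G(\delta)+\sum_i\big(\|\delta_i\|^2-\|x_i-\delta_i\|^2\big)+2\sum_{a\in A}\|x_a-\delta_a\|^2.$$
For any vectors $z_i$, expanding $\|\delta_i+z_i-x_i\|^2\ge0$ shows that
$$\|\delta_i\|^2-\|x_i-\delta_i\|^2\le\|\delta_i+z_i\|^2-2\langle x_i,z_i\rangle.$$
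Using hypothesis 4 for the ends in $A_0$, we obtain
$$T(H)-T(G+F^*)\le\mu|A_0|-2\sum_i\langle x_i,z_i\rangle+Q(\delta),\tag{6}$$
where
$$Q(\delta)=\mathcal E_G(\delta)+\sum_i\|\delta_i+z_i\|^2+2\sum_{a\in A_1}\|\delta_a-x_a\|^2 .$$

*Step 2: choosing the perturbation.* Build a network $\mathcal N$ from $G$ as follows. Contract $Z$ to a terminal $o$. For each $i$, attach a new terminal $i$ to $v_i$ with conductance $1$. For each $a\in A_1$, attach a new terminal $a$ to $v_a$ with conductance $2$. Then $Q(\delta)$ is the energy in $\mathcal N$ of the function that equals $\delta$ on $V\setminus Z$ and has terminal values
$$\xi_o=0,\qquad\xi_i=-z_i,\qquad\xi_a=x_a.$$
Let $w$ be the weights from Lemma 5, and define
$$d_i=\sum_{t\ne i}w_{it}>0,\qquad\kappa_a=w_{ao}+\sum_iw_{ai},$$
where $t$ ranges over all terminals. Apply $\|\xi_t-\xi_{t'}\|^2\le2\|\xi_t\|^2+2\|\xi_{t'}\|^2$ to every pair of terminals not contained in $A_1$. We get
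$$\min_\delta Q(\delta)\le Q_A+2\sum_id_i\|z_i\|^2,$$
where
$$Q_A=\sum_{\{a,a'\}\subseteq A_1}w_{aa'}\|x_a-x_{a'}\|^2+2\sum_{a\in A_1}\kappa_a\|x_a\|^2 .$$
The weights do not depend on the $z_i$. We may therefore take $z_i=x_i/(2d_i)$, and (6) yields
$$T(H)-T(G+F^*)\le\mu|A_0|+Q_A-\frac12\sum_i\frac{\|x_i\|^2}{d_i}.\tag{7}$$

*Step 3: the cost of $F^*$.* Merge all the terminals $i$ with $o$. This turns $\mathcal N$ into $H$ with $Z$ contracted, together with the pendant terminals $a\in A_1$. By the energy characterization in Lemma 5, the reduced weights of this network are $w_{aa'}$ between $a$ and $a'$, and $\kappa_a$ between $a$ and $o$. Each pendant edge has resistance $\frac12$, so the corresponding effective resistances are $1+R^\circ(v_a,v_{a'})$ and $\frac12+R^\circ(v_a,s)$. Hypotheses 2 and 3 and the identity in Lemma 5 now give
$$Q_A\le\mu|A_1|.\tag{8}$$

*Step 4: the earnings from $F$.* Let $\Gamma$ be the Green's matrix of $H$ grounded at $s$. Let $\Gamma'$ be the Green's matrix obtained by adding to $H$ an edge $sv_a$ of conductance $2$ for each $a\in A_1$, and grounding all of $Z$.

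By Lemma 5, $d_i$ is the least energy in $\mathcal N$ of a scalar function that is $1$ at terminal $i$ and $0$ at the other terminals. View its remaining values as a function $\phi$ on $V$ that vanishes on $Z$. The energy is then
$$\mathcal E_H(\phi)+2\sum_{a\in A_1}\phi_a^2-2\phi_i+1.$$
Minimizing this quadratic gives
$$d_i=1-\Gamma'(v_i,v_i).\tag{9}$$

We can pass from $\Gamma$ to $\Gamma'$ in $|A_1|+|Z|-1\le2k$ steps, each of which adds one edge $sv$ or grounds one vertex $v$. Such a step subtracts from the current Green's matrix $M$ the matrix
$$\frac{Me_ve_v^\top M}{M(v,v)+r},$$
where $r=\frac12$ for an edge and $r=0$ for a grounding. This matrix is entrywise nonnegative and has rank at most one. Hence the $|F|\times|F|$ matrix
$$\Delta_{ij}=\Gamma(v_i,v_j)-\Gamma'(v_i,v_j)$$
is entrywise nonnegative and has rank at most $2k$.

When a unit current flows from $v_i$ to $s$ in $H$, the $j$th edge of $F$ carries current $\Gamma(v_i,v_j)$ into $s$. No edge carries current out of $s$, so $\sum_j\Gamma(v_i,v_j)\le1$. Together with (9) and the nonnegativity of $\Gamma'$, this gives
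$$\sum_j\Delta_{ij}\le1-\Gamma'(v_i,v_i)=d_i.$$
Thus the matrix $(\Delta_{ij}/d_i)$ is substochastic. Its eigenvalues have modulus at most one, and at most $2k$ of them are nonzero. Consequently $\sum_i\Delta_{ii}/d_i\le2k$.

By hypothesis 1 and (2), we have $\|x_i\|^2\ge\lambda(1-\Gamma(v_i,v_i))=\lambda(d_i-\Delta_{ii})$. Therefore
$$\sum_i\frac{\|x_i\|^2}{d_i}\ge\lambda(|F|-2k).\tag{10}$$
Substituting (8) and (10) into (7) proves the lemma. □

We use Lemma 7 with the *star rule*: insert one edge $sv$, or two edges $su,sv$ with $u\ne v$. Parallel edges are allowed. If inserting $sv$ is not $\rho$-improving, then (1) gives
$$\|x_v\|^2\le\rho\,(1+R_H(v,s)).\tag{11}$$
For pairs, we use the inequality behind Lemma 13 of [Yalamanchili and Bhaskara, 2026a]:
$$\tfrac12(e_u-e_v)(e_u-e_v)^\top\preceq(e_u-e_s)(e_u-e_s)^\top+(e_v-e_s)(e_v-e_s)^\top.$$
It shows that the pair $su,sv$ lowers $T$ at least as much as an edge $uv$ of conductance $\frac12$. So if inserting this pair is not $\rho$-improving, then
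$$\|x_u-x_v\|^2\le2\rho\,(2+R_H(u,v)).\tag{12}$$

*Proof of Theorem 2.* Let $F^*$ be an optimal multiset and put $\tau=T(G+F^*)$. Suppose that $F$ is $\rho$-stable under the star rule. By (11) and (12), Lemma 7 applies with $Z=\{s\}$ and $\mu=4\rho$. Hence
$$T(G+F)-\tau\le8k\rho-\frac\lambda2(|F|-2k)=\frac\lambda2\,(18.5k-|F|).$$
So (5) holds with $b=19k$, and Algorithm 1 never holds more than $19k+1\le20k$ edges.

Let $D$ be $20k$ plus the total conductance of $G$, and run the algorithm with $\rho_{\min}=1/(4D^2)$. Every weighted degree stays at most $D$, so $R_H(v,s)\ge1/D$ for all $v\neq s$. By (1) and (3), inserting $sv$ lowers $T$ by at least $1/(2D(D+1))>\rho_{\min}$. The algorithm therefore cannot stall, and Lemma 6 gives $T(G+F)\le\tau$. The number of thresholds is $O(\log(2+D^2T(G)))$, which is polynomial. □

**Running time of Algorithm 1.** We compute $\mathcal L_H^\dagger$ and its square once, with $O(n^3)$ arithmetic operations. Given these matrices, the Woodbury formula evaluates any candidate move in $O(1)$ operations, and updates both matrices in $O(n^2)$ operations. There are $O(n^2)$ distinct candidates, so each iteration costs $O(n^2)$. The stored matrices are determined by the current rational Laplacian, so their entries have polynomial bit length.

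## 4 AVOIDING PARALLEL EDGES

We now prove Theorem 1. Throughout this section $G$ is simple and unweighted, $F_{\rm opt}$ is an optimal set of at most $k$ missing edges, and $\tau=T(G\cup F_{\rm opt})$.

**Algorithm Outline.** The *simple star rule* is the star rule restricted to edges missing from the current graph. Under it, stability no longer gives (11) and (12) for the neighbors of $s$. We control these neighbors by a maximum principle, which works as long as $\rho\ge\frac14$. If the search stalls at $\rho=\frac14$, then all effective resistances are at most $2$. We then finish with a second search under the *single-edge rule*, which may insert any one missing edge.

**Algorithm 2** Two-Stage Augmentation

```
Input: simple connected graph G, budget k
Pick any center s
(F1, status) ← Algorithm 1 on G, simple star rule, b = 35k, ρ_min = 1/4
if status = done then return F1
(F2, status) ← Algorithm 1 on G ∪ F1, single-edge rule, b = 10k, ρ_min = 1/(2n²)
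return F1 ∪ F2
```

We first note that contracting neighbors of $s$ has little effect on resistances. The proof reroutes a flow and appears in Appendix A.2.

**Lemma 8.** *Let $H$ be a connected unweighted graph, and let $Z$ consist of $s$ and some of its neighbors. Let $R^\circ$ be effective resistance after contracting $Z$. For all $u,v\notin Z$,*
$$R_H(u,v)\le R^\circ(u,v)+2\qquad\text{and}\qquad R_H(u,s)\le R^\circ(u,s)+1.$$

**Lemma 9** (First Stage)**.** *Let $\rho\ge\frac14$, let $F$ be $\rho$-stable under the simple star rule, and let $H=G\cup F$. Then*
$$T(H)-\tau\le\frac\lambda2\,(35k-|F|).$$
*If $\rho=\frac14$, then moreover $R_H(u,v)\le2$ for all $u,v$.*

*Proof.* Let $N(s)$ be the set of neighbors of $s$ in $H$. Inequalities (11) and (12) hold for vertices outside $N(s)\cup\{s\}$. We claim that
$$\|x_v\|^2\le\max\{1,3\rho\}\le4\rho\qquad\text{for all }v\in N(s).\tag{13}$$
Choose $v\in N(s)$ maximizing $\|x_v\|$, and suppose that $\|x_v\|^2>3\rho$. A neighbor $u\ne s$ of $v$ either lies in $N(s)$ or is at distance two from $s$. In the second case, (11) gives $\|x_u\|^2\le3\rho$. So $\|x_u\|\le\|x_v\|$ in both cases. Since $s$ is a neighbor of $v$ and $x_s=0$, equation (4) gives
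$$\deg_H(v)\,\|x_v\|\le1+(\deg_H(v)-1)\,\|x_v\|.$$
Hence $\|x_v\|\le1$, which proves (13).

Apply Lemma 7 with $F^*=F_{\rm opt}$ and $\mu=8\rho$, taking $Z$ to be $s$ together with the endpoints of $F_{\rm opt}$ that lie in $N(s)$. Hypothesis 1 holds by stability, and hypothesis 4 follows from (13). For $a,a'\in A_1$, Lemma 8 and inequalities (11) and (12) give
$$\|x_a-x_{a'}\|^2\le2\rho\,(4+R^\circ(v_a,v_{a'})),\qquad 2\|x_a\|^2\le2\rho\,(2+R^\circ(v_a,s)).$$
These imply hypotheses 2 and 3. We conclude that
$$T(H)-\tau\le16k\rho-\frac\lambda2(|F|-2k)=\frac\lambda2\,(35k-|F|).$$

Now let $\rho=\frac14$. For $v\notin N(s)\cup\{s\}$, put $R=R_H(v,s)$. By (3) and (11) we have $R^2/2\le(1+R)/4$, so $R\le1$. The neighbors of $s$ are also within resistance $1$ of $s$. The triangle inequality completes the proof. □

Once resistances are bounded, a first-order comparison of the kind used in sparse convex optimization is enough.

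**Lemma 10** (Second Stage)**.** *Let $G_1\supseteq G$ be a simple graph on $V$ in which all effective resistances are at most $2$. If $F$ is $\rho$-stable for the base $G_1$ under the single-edge rule, then*
$$T(G_1\cup F)-\tau\le\frac\lambda3\,(10k-|F|).$$

*Proof.* Let $H=G_1\cup F$ and $F^*=F_{\rm opt}\setminus E(G_1)$. By monotonicity, $T(G_1\cup F^*)\le\tau$. Lemma 4 with $y=x$ then gives
$$T(H)-\tau\le\sum_{uv\in F^*\setminus F}\|x_u-x_v\|^2-\sum_{uv\in F\setminus F^*}\|x_u-x_v\|^2 .$$
By (1) and stability, each term of the first sum is at most $3\rho$. An edge $uv\in F$ is in parallel with a network of resistance at most $2$, so $R_H(u,v)\le\frac23$. By (2) and stability, each term of the second sum is at least $\lambda/3$. With $j=|F\cap F^*|$, we get
$$T(H)-\tau\le3\rho(k-j)-\frac\lambda3(|F|-j)\le3\rho k-\frac\lambda3|F|.$$
The lemma follows because $9\rho\le10\lambda$. □

*Proof of Theorem 1.* By Lemma 9, the first search satisfies (5). If it returns "done", then $|F_1|\le35k+1\le45k$ and $T(G\cup F_1)\le\tau$.

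Otherwise $|F_1|<35k$, and all resistances in $G_1=G\cup F_1$ are at most $2$. By Lemma 10 the second search satisfies (5), so $|F_2|\le10k$. If it returns "done", then $T(G_1\cup F_2)\le\tau$.

Suppose instead that the second search stalls. The Laplacian eigenvalues of a simple graph are at most $n$, so $\|x_u-x_v\|^2\ge2/n^2$ for $u\ne v$. By (1), any missing edge would lower $T$ by at least $2/(3n^2)>\rho_{\min}$. Hence $G_1\cup F_2$ is complete, and $T(G_1\cup F_2)\le\tau$ by monotonicity.

Since $T(G)\le n^2$, each search uses $O(\log n)$ thresholds and makes $O(k\log n)$ moves. This gives the stated running time. □

## 5 LIMITS OF BI-CRITERIA APPROXIMATION

We prove Theorem 3 by a reduction from maximum independent set. Unless P = NP, that problem has no polynomial-time approximation scheme on 3-regular graphs [Alimonti and Kann, 2000, Chlebík and Chlebíková, 2006]. A gadget (Appendix A.3) gives the following form, where $\alpha(X)$ is the independence number.

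**Lemma 11.** *There is a constant $\beta>0$ such that, unless P = NP, no polynomial-time algorithm finds an independent set of size at least $\alpha(X)-\beta N$ in every triangle-free 3-regular graph $X$ on $N$ vertices.*

Let $X$ be such a graph, with $N$ large. Let $\gamma$ be a large integer constant and put $h=\gamma+3$. Form $G$ by adding $\gamma$ vertices that are adjacent to each other and to all of $X$. Then $n=N+\gamma$, and every missing edge has both ends in $X$.

For a set $F$ of missing edges, the Laplacian spectrum of $G\cup F$ consists of $0$, of $n$ repeated $\gamma$ times, and of the eigenvalues of $\gamma I+\mathcal L_{X\cup F}$ on $\mathbf 1^\perp$. Therefore
$$T(G\cup F)=\Phi(F)-\frac1\gamma+\frac\gamma n,\qquad\text{where }\ \Phi(F):=\mathrm{Tr}\big((\gamma I+\mathcal L_{X\cup F})^{-1}\big).\tag{14}$$

Let $k=\lfloor\alpha(X)/2\rfloor$. Since $\alpha(X)\ge N/4$, we may assume $k\ge22$. Take an independent set of size $2k$, and call two of its vertices *compatible* if their distance in $X$ is at least four. A ball of radius three has at most $22$ vertices, so each vertex is compatible with at least $2k-22\ge k$ others. By Dirac's theorem the compatibility graph is Hamiltonian, and so it has a perfect matching $F^\circ$. Adding $F^\circ$ creates no cycle of length at most four in $X\cup F^\circ$. Indeed, compatibility excludes such cycles with one new edge, and independence excludes those with two.

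The next lemma says that any solution nearly as good as $F^\circ$ reveals a large independent set. Its proof expands $\Phi$ over closed walks and is given in Appendix A.4.

**Lemma 12.** *There are absolute constants $C,h_0$ such that the following holds for $h\ge h_0$. Let $F$ be a set of exactly $k$ missing edges. Let $S$ be the set of vertices incident to exactly one edge of $F$, and let $e(S)$ be the number of edges of $X$ inside $S$. Then*
$$\Phi(F)-\Phi(F^\circ)\ge\frac{2k-|S|+e(S)}{h^5}-\frac{CN}{h^6}.$$

*Proof of Theorem 3.* Fix an integer $h\ge\max\{4,\,h_0,\,2(C+3)/\beta\}$, and let $\epsilon=h^{-6}$. Suppose that an algorithm as in the theorem exists. Run it on $(G,k)$, and pad or trim its output to a set $F$ of exactly $k$ missing edges.

Trimming deletes at most $\epsilon k$ edges. Each deletion raises $\Phi$ by at most $1$, because the inverse in (14) changes by a positive semidefinite rank-one matrix of norm at most $1/\gamma$. Also $T(G\cup F^\circ)\le n\le2N$, since all nonzero Laplacian eigenvalues are at least $1$. Hence
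$$\Phi(F)-\Phi(F^\circ)\le\epsilon k+2\epsilon N\le3N/h^6.$$
Lemma 12 gives $|S|-e(S)\ge2k-\beta N/2$. Removing one end of each edge of $X$ inside $S$ leaves an independent set of size at least $\alpha(X)-1-\beta N/2$. This is at least $\alpha(X)-\beta N$ for large $N$.

We do not know $k$, but we can try every $k\le N/4$ and keep the largest independent set found. Graphs of bounded size are solved exactly. By Lemma 11, P = NP. □

## 6 CONCLUSION

A constant factor more edges is enough to match the optimal Kirchhoff index in polynomial time. Unless P = NP, the best such factor is strictly greater than $1$, and we have shown that it is at most $45$. Determining it is open. Our analysis relies on deletions, and we do not know whether greedy addition alone matches the optimum after $O(k)$ steps.

**References**

[Achterberg and Kooij, 2026] Achterberg, M. A. and Kooij, R. E. On the non-submodularity of the problem of adding links to minimize the effective graph resistance. *J. Graph Algorithms Appl.*, 30(1):109–132.

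[Alimonti and Kann, 2000] Alimonti, P. and Kann, V. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.*, 237:123–134.

[Arya et al., 2004] Arya, V., Garg, N., Khandekar, R., Meyerson, A., Munagala, K., and Pandit, V. Local search heuristics for $k$-median and facility location problems. *SIAM J. Comput.*, 33(3):544–562.

[Axiotis and Sviridenko, 2020] Axiotis, K. and Sviridenko, M. Sparse convex optimization via adaptively regularized hard thresholding. arXiv:2006.14571.

[Balic, 2026] Balic, N. Unbounded cost-ratio gaps and cost-gain separation for greedy Kirchhoff-index edge augmentation. arXiv:2612.14559.

[Chlebík and Chlebíková, 2006] Chlebík, M. and Chlebíková, J. Complexity of approximating bounded variants of optimization problems. *Theoret. Comput. Sci.*, 354(3):320–338.

[Dinur and Steurer, 2014] Dinur, I. and Steurer, D. Analytical approach to parallel repetition. In *STOC*.

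[Dörfler and Bullo, 2013] Dörfler, F. and Bullo, F. Kron reduction of graphs with applications to electrical networks. *IEEE Trans. Circuits Syst. I*, 60(1):150–163.

[Doyle and Snell, 1984] Doyle, P. G. and Snell, J. L. *Random Walks and Electric Networks*. Mathematical Association of America.

[Foster, 1949] Foster, R. M. The average impedance of an electrical network. In *Reissner Anniversary Volume: Contributions to Applied Mechanics*, pages 333–340.

[Ghosh et al., 2008] Ghosh, A., Boyd, S., and Saberi, A. Minimizing effective resistance of a graph. *SIAM Review*, 50(1):37–66.

[Jain and Vazirani, 2001] Jain, K. and Vazirani, V. V. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 48(2):274–296.

[Kooij and Achterberg, 2023] Kooij, R. E. and Achterberg, M. A. Minimizing the effective graph resistance by adding links is NP-hard. *Oper. Res. Lett.*, 51(6):601–604.

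[Lau and Zhou, 2022] Lau, L. C. and Zhou, H. A local search framework for experimental design. *SIAM J. Comput.*, 51(4):900–951.

[Madan et al., 2019] Madan, V., Singh, M., Tantipongpipat, U., and Xie, W. Combinatorial algorithms for optimal design. In *COLT*, pages 2210–2258.

[Meyerson and Tagiku, 2009] Meyerson, A. and Tagiku, B. Minimizing average shortest path distances via shortcut edge addition. In *APPROX*, pages 272–285.

[Predari et al., 2023] Predari, M., Berner, L., Kooij, R., and Meyerhenke, H. Greedy optimization of resistance-based graph robustness with global and local edge insertions. *Soc. Netw. Anal. Min.*, 13(1):130.

[Schild, 2018] Schild, A. An almost-linear time algorithm for uniform random spanning tree generation. In *STOC*.

[Shalev-Shwartz et al., 2010] Shalev-Shwartz, S., Srebro, N., and Zhang, T. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 20(6):2807–2832.

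[Shan et al., 2018] Shan, L., Yi, Y., and Zhang, Z. Improving information centrality of a node in complex networks by adding edges. In *IJCAI*, pages 3535–3541.

[Yalamanchili and Bhaskara, 2026a] Yalamanchili, P. and Bhaskara, A. Clustering-based edge augmentation for minimizing the Kirchhoff index. In *AISTATS*, PMLR 300:3745–3753.

[Yalamanchili and Bhaskara, 2026b] Yalamanchili, P. and Bhaskara, A. Graph augmentation for minimizing effective resistances using column subset selection. arXiv:2612.12105.

[Zhang, 2011] Zhang, T. Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Inf. Theory*, 57(7):4689–4708.

[Zhou et al., 2025] Zhou, X., Zehmakan, A. N., and Zhang, Z. Efficient algorithms for minimizing the Kirchhoff index via adding edges. *IEEE Trans. Knowl. Data Eng.* arXiv:2503.21409.

# Appendix

## A Deferred Proofs

### A.1 Proof of Lemma 4

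Let $\ell(y)=\sum_v\langle\Pi e_v,y_v\rangle$. By (4),
$$\sum_{\{u,v\}}c_{uv}\langle x_u-x_v,\,y_u-y_v\rangle=\ell(y).$$
Taking $y=x$ gives $\mathcal E_H(x)=\ell(x)=\mathrm{Tr}(\mathcal L_H^\dagger)-\mathbf 1^\top\mathcal L_H^\dagger e_s=T(H)$. Hence, for every $y$,
$$\mathcal E_H(x-y)=T(H)-2\ell(y)+\mathcal E_H(y).$$
The same identity holds for $H'$ and its own embedding, and its left side is nonnegative. So $0\le T(H')-2\ell(y)+\mathcal E_{H'}(y)$. Eliminating $\ell(y)$ proves the lemma. □

### A.2 Proof of Lemma 8

Take the unit electrical flow from $u$ to $v$ in the contracted graph. It has energy $R^\circ(u,v)$. It is acyclic, so at most one unit passes through the contracted vertex.

View this flow on the edges of $H$, with zero flow on the edges inside $Z$. Let $p_z$ and $q_z$ be the amounts entering and leaving $z\in Z$. Then $\sum_zp_z=\sum_zq_z\le1$. For each $z\in Z\setminus\{s\}$, send $p_z-q_z$ along the edge from $z$ to $s$. This restores conservation and adds energy at most
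$$\sum_z(p_z-q_z)^2\le\sum_zp_z^2+\sum_zq_z^2\le2.$$
Effective resistance is the least energy of a unit flow [Doyle and Snell, 1984], so the first bound follows. For the flow from $u$ to the contracted vertex, all $q_z$ are zero and $\sum_z p_z=1$. The same construction then gives a unit flow to $s$ and adds energy at most $1$. □

### A.3 Proof of Lemma 11

Let $X_0$ be a 3-regular graph with $N_0$ vertices and $m_0=3N_0/2$ edges. Replace each edge $uv$ by a copy of $K_{3,3}$ with one edge $pq$ removed, and add the edges $up$ and $vq$. The resulting graph $X$ is 3-regular and triangle-free, and has $N=10N_0$ vertices.

An independent set of $X_0$ extends by three vertices in each gadget, so $\alpha(X)\ge\alpha(X_0)+3m_0$. Conversely, an independent set $I$ of $X$ has at most three vertices in each gadget, and at most two if it contains both $u$ and $v$. Restrict $I$ to $X_0$ and delete one end of each edge it spans. This gives an independent set of $X_0$ of size at least $|I|-3m_0$.

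Since $\alpha(X_0)\ge N_0/4$, an additive error $\beta N$ on $X$ yields relative error at most $40\beta$ on $X_0$. For a small enough constant $\beta$, this is NP-hard to achieve. □

### A.4 Proof of Lemma 12

All constants in $O(\cdot)$ are absolute. Let $t_v$ be the degree of $v$ in $F$. The matrix $\gamma I+\mathcal L_{X\cup F}$ is $\mathrm{diag}(h+t_v)$ minus the adjacency matrix, and it is strictly diagonally dominant. Its Neumann series gives $\Phi=\sum_{j\ge0}\Phi_j$, where
$$\Phi_j(F)=\sum_{(v_0,\dots,v_j)}\ \prod_{i=0}^j\frac1{h+t_{v_i}}$$
and the sum runs over walks in $X\cup F$ with $v_j=v_0$. Define
$$U=\{v:t_v\ge2\},\qquad p_v=\frac{t_v}{h+t_v},\qquad p=\frac1{h+1},\qquad P=\sum_{v\in U}t_vp_v.$$
Let $m=2k-|S|=\sum_{v\in U}t_v$. Since $p_v\ge p$ on $U$, we have $m\le(h+1)P$. We compare $F$ with $F^\circ$ one length at a time.

*Length 0.* We have the identity
$$\frac1{h+t_v}=\frac1h-\frac{t_v}{h(h+1)}+\frac{(t_v-1)p_v}{h(h+1)}.$$
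The degrees sum to $2k$ for both edge sets, and the last term vanishes when $t_v\le1$. So $\Phi_0(F)-\Phi_0(F^\circ)\ge P/(4h^2)$.

*Length 2.* An edge $uv$ contributes $\psi(p_u,p_v)$ to $h^3\Phi_2(F)$, where
$$\psi(y,z)=(1-y)(1-z)(2-y-z).$$
This function is $3$-Lipschitz in each variable on $[0,1]^2$. Resetting $p_v$ to zero for all $v\in U$ therefore changes the total by at most $3\sum_{v\in U}(3+t_v)p_v=O(P)$.

After the reset, an edge with $j$ ends in $S$ contributes $\psi_j$, where
$$\psi_0=2\ \ge\ \psi_1=(1-p)(2-p)\ \ge\ \psi_2=2(1-p)^3.$$
The edges of $F$ contribute at least $k\psi_2$. The edges of $X$ contribute exactly
$$\tfrac32N\psi_0-3|S|(\psi_0-\psi_1)+e(S)(\psi_0-2\psi_1+\psi_2).$$
For $F^\circ$ there is no reset, the new edges contribute exactly $k\psi_2$, and the last expression holds with $|S|=2k$ and $e(S)=0$. Since $\psi_0-2\psi_1+\psi_2=2p^2(2-p)\ge h^{-2}$, we obtain
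$$\Phi_2(F)-\Phi_2(F^\circ)\ge e(S)/h^5-O(P/h^3).$$

*Length 4.* A simple graph with $q$ four-cycles has $8q+\sum_v\deg(v)(2\deg(v)-1)$ closed walks of length four. Let $W=O(N)$ be this number for $X$. Since $F^\circ$ creates no four-cycle, $X\cup F^\circ$ has exactly $W+26k$ such walks, each of weight at most $h^{-5}$.

The edges of $F$ with both ends in $S$ form a matching $F'$ of size at least $k-m$. The graph $X\cup F'$ has maximum degree at most four, and it has at least $W+26(k-m)$ closed walks of length four. Only $O(|U|)=O(m)$ of these visit $U$. Each of the others contributes at least $(h+1)^{-5}$ to $\Phi_4(F)$. Hence
$$\Phi_4(F)-\Phi_4(F^\circ)\ge-O(N/h^6)-O(m/h^5)\ge-O(N/h^6)-O(P/h^4).$$

*Other lengths.* All remaining terms for $F$ are nonnegative. The graph $X\cup F^\circ$ is simple and triangle-free, so $\Phi_1(F^\circ)=\Phi_3(F^\circ)=0$. Its maximum degree is four, so for $h\ge8$,
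$$\sum_{j\ge5}\Phi_j(F^\circ)\le N\sum_{j\ge5}\frac{4^j}{h^{j+1}}=O(N/h^6).$$

Adding these estimates gives
$$\Phi(F)-\Phi(F^\circ)\ge\frac P{4h^2}-O\Big(\frac P{h^3}\Big)+\frac{e(S)}{h^5}-O\Big(\frac N{h^6}\Big).$$
For $h$ above an absolute constant, the first two terms sum to at least $P/(8h^2)\ge m/h^5$. This proves the lemma. □
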